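# Critical moment exponents for the spectral norm of inner-product kernel matrices with odd kernels of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ have zero diagonal and entries $n^{-1/2}k(X_i^TX_{i'}/\sqrt n)$, where the $X_i$ are the rows of a $p\times n$ matrix with i.i.d. entries and $p/n\to\gamma$. For odd $k$, Fan and Montanari proved that $\|K\|$ converges to the edge $\|\mu\|$ of the limiting spectrum, under smoothness and light-tail assumptions. We determine how far the tail assumption can be lowered when $k$ is odd and of bounded variation on $\mathbb R$. The entries are assumed symmetric and non-lattice, with a finite moment of some order above two. We show that $\|K\|$ is an explicit function of the large entries of $X$, up to an error that vanishes in probability. If $|k|$ tends to its supremum at infinity, the least number of moments that guarantees $\|K\|\to\|\mu\|$ is $2+2/m_*$, for an explicit integer $m_*(k,\gamma)$. Each of the values $4,3,\frac83,\frac52,\dots$ occurs. For the sign kernel with $p=n$ the exponent is $8/3$, and two laws with the same tail can differ in whether $\|K\|\to\|\mu\|$.

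## 1. Introduction

Take a $p\times n$ matrix $X$ whose entries are independent copies of a centered variable $x$ of variance one, and write $X_1^T,\dots,X_p^T$ for its rows. Given $k:\mathbb R\to\mathbb R$, the inner-product kernel matrix is defined by
$$K_{ii'}=\frac1{\sqrt n}\,k\Big(\frac{X_i^TX_{i'}}{\sqrt n}\Big)\quad(i\ne i'),\qquad K_{ii}=0 .$$
When $p/n\to\gamma\in(0,\infty)$, its spectral distribution converges under mild conditions to a compactly supported law $\mu$ [4, 5]. Put $\|\mu\|=\max\{|s|:s\in\operatorname{supp}\mu\}$. Fan and Montanari [6, 7] proved that $\|K\|\to\|\mu\|$ for odd $k$ in two cases. In the first, $k$ is a polynomial and $x$ is symmetric with $\mathbb E|x|^l\le l^{Cl}$ for all $l$. In the second, $x$ is Gaussian and $k'$ is continuous with at most exponential growth. They proposed weakening the conditions on both $k$ and $x$.

We ask how far this can be done for bounded kernels. These arise when a sample covariance or Gram matrix is quantized, for example by keeping only the signs of its entries [13]. They also describe the part of the sample covariance that hard or soft thresholding removes. The sample covariance matrix itself needs four moments [20], and one might expect a bounded kernel to need either four moments or two. In general the answer lies strictly between, and it jumps as $\gamma$ varies.

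The obstruction is a collision of large entries. If $m$ entries of one column of $X$ are much larger than $\sqrt n$, the corresponding rows of $K$ nearly coincide up to sign. Such a column exists when the tail index of $x$ is below $2+2/m$, and it creates an outlier once $m$ is large enough. Most of our work goes into finding the exact threshold for $m$ and proving that, short of it, nothing else increases the norm.

The closest earlier work concerns a different model. Li, Lin, Liu, Xie and Zhao [12] found a staircase of phase transitions for the extreme eigenvalues of heavy-tailed sample *correlation* matrices; see also [14]. The collision mechanism and the bipartite graph of large entries appear there, and we claim neither as new. A correlation matrix is a Gram matrix, and its steps are determined by the aspect ratio and the size of the collision. For $K$ they also depend on the kernel and on the body of the law of $x$.

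For kernel matrices, later results on the exact limit of the norm treat polynomial scalings with all moments finite [11], and continuous piecewise smooth kernels with Gaussian data [8]. The general bounds of [10] lose logarithmic factors, and [9] treats the global spectrum of a related heavy-tailed model. To our knowledge, the limit of $\|K\|$ was not known for any nonlinear kernel when $\mathbb Ex^4=\infty$.

Section 2 states the results and outlines the proof. Sections 3–6 prove the formula for $\|K\|$, with one concentration estimate deferred to the appendix. Section 7 derives the moment thresholds.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

Throughout, $p=p(n)$ satisfies $p/n\to\gamma\in(0,\infty)$, and "whp" means with probability tending to one. Let $\xi\sim\mathcal N(0,1)$, and put
$$a=\mathbb E[\xi k(\xi)],\qquad \nu=\mathbb E[k(\xi)^2],\qquad \bar F(t)=\mathbb P(|x|>t).$$
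The following assumptions are in force except in Proposition 2.8.

**Assumption 2.1.** *The variable $x$ is symmetric, $\mathbb Ex^2=1$, and $\mathbb E|x|^{2+\sigma}<\infty$ for some $\sigma\in(0,1]$. It is non-lattice: $|\mathbb Ee^{itx}|<1$ for $t\neq0$.*

**Assumption 2.2.** *The kernel $k$ is odd and of bounded variation on $\mathbb R$, with $\nu>0$. It is normalized so that $|k|\le1$ and $a\ge0$.*

For $0<g<1/a$ define
$$\beta(g)=\frac{ag^2}{1-ag},\qquad \zeta(g)=\frac\gamma g+\nu g+a^2\beta(g).$$
The function $\zeta$ is strictly convex and has a unique minimizer $g_*$. It is known that
$$\|\mu\|=\zeta(g_*).$$
For $a>0$ this is [8, Corollary 1.2] together with [7, Proposition 1.3]. For $a=0$, $\mu$ is the semicircle law of variance $\gamma\nu$.

**Definition 2.3.** *Let $W$ be a finite real matrix. Let $y_j$ be copies of $x$ and $\xi_i$ copies of $\xi$, all independent, and put*
$$Z_i=k\Big(\sum_jW_{ij}y_j+\xi_i\Big).$$
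*Let $\Gamma_W$ be the Gram matrix of the $Z_i$ in $L^2$. Let $\hat\Gamma_W$ be the Gram matrix of their orthogonal projections onto the linear span of the $y_j$ and $\xi_i$. Set*
$$\Sigma_W(g)=g\,\Gamma_W+\beta(g)\,\hat\Gamma_W,\qquad \rho(W)=\min_{0<g\le g_*}\max\{\zeta(g),\|\Sigma_W(g)\|\}.$$

Clearly $\rho(W)\ge\|\mu\|$. On $(0,g_*]$ the function $\zeta$ decreases and $\Sigma_W$ increases. Hence, for $g$ in this interval,
$$\rho(W)\le\zeta(g)\iff\|\Sigma_W(g)\|\le\zeta(g).\tag{1}$$

The *graph* of $W$ joins row $i$ to column $j$ when $W_{ij}\ne0$. The $Z_i$ are centered, so $\Gamma_W$ and $\hat\Gamma_W$ are block diagonal along the components of this graph. Thus $\rho(W)$ is the maximum of $\rho$ over the components. A zero row gives the $1\times1$ block $\zeta(g)-\gamma/g$ of $\Sigma_W(g)$, which does not affect $\rho$.

Put $\delta=\sigma/12$, and call a number *large* if its absolute value exceeds $n^{1/2-\delta}$.

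**Theorem 2.4.** *Let $W_n$ be obtained from $X$ by keeping the large entries, setting the others to zero, and dividing by $\sqrt n$. Then $\|K\|-\rho(W_n)\to0$ in probability.*

For $m\ge0$, let $\rho_m$ be the supremum of $\rho(W)$ over matrices whose graph is a forest with at most $m$ edges. For $b\in[0,1]$, let
$$\Lambda_m(b)=\min_{0<g\le g_*}\max\{\zeta(g),\,m(g+b\beta(g))\}.$$
Such a forest has at most $m$ nonzero rows, and $\hat\Gamma_W\preceq\Gamma_W$. Therefore $\rho_m\le\Lambda_m(1)$.

**Theorem 2.5.** *Let $m\ge1$.*

1. *If $t^{2+2/m}\bar F(t)\to0$, then $\|K\|\le\rho_{m-1}+o_{\mathbb P}(1)$.*
2. *Suppose that $|k(s)|\to1$ as $s\to\infty$ and that $\mathbb P(x=0)=0$. If $\limsup_{t\to\infty} t^{2+2/m}\bar F(t)>0$, then for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\big[\|K\|>\Lambda_m((\mathbb E|x|)^2)-\varepsilon\big]>0 .$$
*If $t^{2+2/m}\bar F(t)\to\infty$, this probability tends to one.*
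3. *If $\bar F$ is regularly varying with index $-\alpha$, where $2+\frac2m<\alpha<2+\frac2{m-1}$, then $\|K\|\to\rho_{m-1}$ in probability. For $m=1$ there is no upper restriction on $\alpha$.*

**Corollary 2.6.** *Suppose that $|k(s)|\to1$ as $s\to\infty$, and put*
$$m_*=\Big\lfloor\frac{\|\mu\|(1-ag_*)}{g_*}\Big\rfloor+1,\qquad\alpha_*=2+\frac2{m_*}.$$
*If $t^{\alpha_*}\bar F(t)\to0$, and in particular if $\mathbb E|x|^{\alpha_*}<\infty$, then $\|K\|\to\|\mu\|$ in probability. On the other hand, there is a symmetric density of variance one, with finite moments of every order below $\alpha_*$, for which $\|K\|\ge\|\mu\|+c$ whp for some $c>0$.*

*Proof.* By definition,
$$\Lambda_m(b)>\|\mu\|\iff m(g_*+b\beta(g_*))>\|\mu\|.\tag{2}$$
Since $g+\beta(g)=g/(1-ag)$, we get $\Lambda_{m_*-1}(1)=\|\mu\|$, while $\Lambda_{m_*}(b)>\|\mu\|$ for $b$ near one. The first claim follows from Theorems 2.4 and 2.5(1).

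For the second, take the uniform law on $\pm[1,1+\varepsilon]$. Mix in, with weight $\varepsilon$, a fixed symmetric density whose tail is asymptotic to $t^{-\alpha_*}\log t$, and rescale to variance one. Then $\mathbb E|x|\to1$ as $\varepsilon\to0$, and Theorem 2.5(2) applies. ∎

**Corollary 2.7.** *Let $k=\operatorname{sgn}$ and $\mathbb P(x=0)=0$.*

1. *If $\gamma=1/4$, then $\|K\|\to\|\mu\|$ in probability if and only if $t^{8/3}\bar F(t)\to0$.*
2. *If $\gamma=1$, then $\alpha_*=8/3$, and the same equivalence holds whenever $\mathbb E|x|\ge0.7$. If instead $\mathbb E|x|\le0.5$, the weaker condition $t^{5/2}\bar F(t)\to0$ is sufficient.*

*Proof.* Here $\nu=1$ and $a^2=2/\pi$. With $u=1-ag_*$, the equation $\zeta'(g_*)=0$ gives
$$\gamma=(1-u)^2\Big(\frac1{u^2}+\frac\nu{a^2}-1\Big),\quad \frac{\|\mu\|}{g_*}=\frac{a^2}{u^2}+\frac{a^2}u+2(\nu-a^2),\quad\frac{\beta(g_*)}{g_*}=\frac{1-u}u.\tag{3}$$
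For $\gamma=1/4$ we find $u\in(0.69,0.70)$ and $\|\mu\|/g_*\in(2.93,2.99)$. Thus $m_*=3$, and $\Lambda_3(b)>\|\mu\|$ for every $b$ by (2). Corollary 2.6 and Theorem 2.5(2) give the first claim.

For $\gamma=1$ we find $u\in(0.517,0.519)$, $\|\mu\|/g_*\in(4.31,4.35)$ and $\beta(g_*)/g_*\in(0.926,0.935)$. Again $m_*=3$. Necessity for $\mathbb E|x|\ge0.7$ follows from $3(1+0.49\cdot0.926)>4.35$.

Finally, let $\mathbb E|x|\le0.5$, and let $W$ have at most three edges and no zero row. Then $|\mathbb E\xi_iZ_i|\le a$ and $|\mathbb Ey_jZ_i|\le0.5$, and the latter vanishes off the edges. So $\|\hat\Gamma_W\|\le2/\pi+3/4$, which gives $\|\Sigma_W(g_*)\|/g_*<4.30$. Hence $\rho_3=\|\mu\|$, and Theorem 2.5(1) applies with $m=4$. ∎

### 2.2. Discussion

Every exponent $2+2/m$ occurs. The identities (3) hold for any kernel with $a>0$, so
$$m_*-1=\lfloor a^2/u+a^2+2(\nu-a^2)u\rfloor .$$
For the sign kernel, the expression inside the floor has minimum $1.997\ldots$ and tends to infinity with $\gamma$. This gives every $m_*\ge2$. For $k(s)=\operatorname{sgn}(s)\mathbf 1\{|s|>\tau\}$, fixed $\gamma$ and large $\tau$, we get $m_*=1$, because $1/u\le1+\sqrt\gamma$.

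Corollary 2.7(2) shows that the tail alone does not decide the question. Two laws can have the same tail, of index $2.6$ say, and fall under different cases of that statement.

The next result shows that neither the boundedness of $k$ nor the extra $\sigma$ moments can simply be dropped.

**Proposition 2.8.** *Let $k$ be odd and nondecreasing, possibly unbounded. Let $x$ be symmetric with variance one and $\mathbb P(x=0)=0$. If $t^{2+2/m}\bar F(t)\to\infty$, then for every $s>0$ we have $\|K\|\ge\frac12k(s)\sqrt{m\gamma}$ whp.*

Thus $\|K\|\to\infty$ for hard and soft thresholding when $t^4\bar F(t)\to\infty$. It also diverges for the sign kernel under the finite-variance tail $\bar F(t)\asymp(t\log t)^{-2}$.

Our limits hold in probability, whereas those of [6] are almost sure. We do not treat asymmetric or lattice laws in Theorems 2.4 and 2.5.

### 2.3. Outline of proof

The proof of Theorem 2.4 has three steps.

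1. The integral operator of the kernel, multiplied by $\sqrt n$, is close in norm to $a$ times the projection onto linear functions (Section 3).
2. Replace the rows without large entries by a continuum of rows of total mass $g$. The Schur complement on the remaining rows is then close to $z-\Sigma_{W_n}(g)$ (Section 4).
3. Put the missing rows back one at a time while decreasing the mass of the continuum. Positive definiteness survives this process (Section 5).

Step 3 is a barrier argument in the spirit of [1, 16]. It borrows the regularity shifts of Chafaï and Tikhomirov [3], who treat sums of rank-one matrices and remark that an adaptation to random symmetric matrices is unclear. The cancellation between the two changes in Step 3 resembles the method of characteristics [19].

Constants $c,C>0$ depend only on fixed parameters. The symbol $\varepsilon_n$ denotes a deterministic sequence that decays faster than every power of $1/\log n$. All three may change from line to line. By the Jordan decomposition, there is a finite measure $\varrho$ with $|k(s)-k(s')|\le\varrho([s,s'])$ for $s\le s'$.

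## 3. Linearizing the integral operator

Let $P$ be the law of a row of $X$. Put $\kappa(V,Y)=k(V^TY/\sqrt n)$ and $\kappa_V=\kappa(V,\cdot)$. Let $T$ be the operator on $L^2(P)$ with kernel $\sqrt n\,\kappa$, and let $\Pi$ be the projection onto linear functions.

A vector is *heavy* if it has a large coordinate, and $\mathcal H$ denotes the set of heavy vectors. By Markov's inequality,
$$\pi_n:=\bar F(n^{1/2-\delta})\le Cn^{-1-\sigma/4},\qquad P(\mathcal H)\le Cn^{-\sigma/4}.\tag{4}$$

**Proposition 3.1.** *We have $\|T-a\Pi\|\to0$ and $\|\mathbf 1_{\mathcal H}T\|\le Cn^{-c}$.*

*Proof.* Let $x'$ be an independent copy of $x$. Let $\mathsf C_\theta,\mathsf S_\theta$ be the one-coordinate operators with kernels $\cos(\theta xx')$ and $\sin(\theta xx')$. Let $r(\theta)$ be the larger of their Hilbert–Schmidt norms, so that
$$r(\theta)^2=\tfrac12\big(1+|\mathbb E\cos(2\theta xx')|\big).$$
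This equals $1-\theta^2+o(\theta^2)$ near zero. It is less than one for $\theta\neq0$, because $x$ is non-lattice. Hence, for each fixed $\Theta$,
$$r(\theta)\le e^{-c_\Theta\theta^2}\ \text{ on }[-\Theta,\Theta],\qquad\sqrt n\int_{-\Theta}^\Theta r(\theta)^n\,d\theta\to\sqrt{2\pi}.\tag{5}$$

Decompose $L^2(P)$ into the subspaces of functions that are odd in the coordinates of a set $J$ and even in the others. Let $\mathsf E_\theta$ and $\mathsf F_\theta$ have kernels $e^{i\theta V^TY}$ and $\sin(\theta V^TY)/\theta$. On the subspace indexed by $J$, $\mathsf E_\theta$ acts as $i^{|J|}\mathsf S_\theta^{\otimes J}\otimes\mathsf C_\theta^{\otimes J^c}$. There $\mathsf F_\theta=\mathsf E_\theta/(i\theta)$ if $|J|$ is odd, and $\mathsf F_\theta=0$ otherwise. Since $\|\mathsf S_\theta\|_{\rm HS}\le|\theta|$ and $r^2\ge1/2$,
$$\|\mathsf E_\theta\|+\|\mathsf F_\theta\|\le Cr^n,\qquad\|\mathbf 1_{\mathcal H}\mathsf E_\theta\|+\|\mathbf 1_{\mathcal H}\mathsf F_\theta\|\le Cn^{-c}r^n.\tag{6}$$
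For the second bound, note that $\mathbf 1_{\mathcal H}$ preserves each subspace and is at most $\sum_j\mathbf 1\{v_j\text{ large}\}$. On each subspace, the squared Hilbert–Schmidt norms are therefore at most $Cr^{2n}(n\pi_n+\mathbb E[x^2;x\text{ large}])$.

Next fix $t\ne0$ and put $\theta=t/\sqrt n$. On subspaces with $|J|\ge3$, the norm of $\mathsf F_\theta$ is at most $\theta^2$. By dominated convergence, $\mathsf S_\theta/\theta$ tends in Hilbert–Schmidt norm to the projection onto $x$. Moreover,
$$\|\mathsf C_\theta^{\otimes(n-1)}-e^{-t^2/2}\,1\otimes1\|_{\rm HS}^2=(\mathbb E\cos^2\theta xx')^{n-1}-2e^{-t^2/2}(\mathbb E\cos\theta xx')^{n-1}+e^{-t^2}\to0.$$
Consequently
$$\|\mathsf F_{t/\sqrt n}-e^{-t^2/2}\Pi\|\to0.\tag{7}$$

Fix an even Schwartz probability density $\chi$ with $\hat\chi$ supported in $[-1,1]$. Put $\lambda=\Theta\sqrt n$, and let $k_\Theta$ be the convolution of $k$ with $\lambda\chi(\lambda\,\cdot)$. With $\omega(t)=\int\cos(t\tau)\,dk(\tau)$, this kernel and its operator are
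$$k_\Theta(s)=\frac1{2\pi}\int\omega(t)\hat\chi(t/\lambda)\frac{\sin ts}t\,dt,\qquad T_\Theta=\frac1{2\pi}\int\omega(t)\hat\chi(t/\lambda)\,\mathsf F_{t/\sqrt n}\,dt .$$
Integration by parts gives $\frac1{2\pi}\int\omega(t)e^{-t^2/2}dt=a$. So (5)–(7) and dominated convergence yield $\|T_\Theta-a\Pi\|\to0$.

Let $\chi_1$ be a large multiple of $\chi*(1+s^2)^{-1}$. It is integrable, its Fourier transform is supported in $[-1,1]$, and $\chi_1(s)\ge\int_{|v|\ge|s|}\chi(v)\,dv$. Hence
$$|k-k_\Theta|(s)\le\int\chi_1(\lambda(s-\tau))\,\varrho(d\tau).$$
Replacing a kernel by a pointwise majorant of its absolute value cannot decrease the operator norm. Fourier inversion therefore gives
$$\|T-T_\Theta\|\le\frac{C\sqrt n}\Theta\int_{-\Theta}^\Theta\|\mathsf E_\theta\|\,d\theta ,$$
with $C$ independent of $\Theta$. The upper limit is at most $C/\Theta$, and letting $\Theta\to\infty$ proves the first claim. For the second, take $\Theta=1$ and use the second bound of (6) in both integrals. ∎

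## 4. Analyzing the heavy rows

Fix an integer $M>4/\sigma$, and let $H$ be the set of heavy rows. By (4), the graph of $W_n$ contains on average $O(n^{M+1}\pi_n^M)=o(1)$ trees with $M$ edges. It contains on average $O(n\pi_n)=o(1)$ cycles of length at most $M$. Thus, whp,
$$\text{every component is a tree with at most $M$ vertices, and }|H|\le n^{1-\sigma/8}.\tag{8}$$

Let $P_\circ=P(\,\cdot\mid\mathcal H^c)$. Let $T_\circ$ be the operator on $L^2(P_\circ)$ with kernel $\sqrt n\,\kappa$. The subscript $H$ denotes a principal submatrix.

**Proposition 4.1.** *Fix $0<g<1/a$ and a sign. Put $A=g(1\mp gT_\circ)^{-1}$ and $\beta_\pm=\pm ag^2/(1\mp ag)$. With inner products in $L^2(P_\circ)$, the following hold in operator norm:*
$$K_H=o_{\mathbb P}(1),\qquad(\langle\kappa_{X_i},\kappa_{X_{i'}}\rangle)_{i,i'\in H}=(\Gamma_{W_n})_H+o_{\mathbb P}(1),$$
$$(\langle\kappa_{X_i},A\kappa_{X_{i'}}\rangle)_{i,i'\in H}=(g\Gamma_{W_n}+\beta_\pm\hat\Gamma_{W_n})_H+o_{\mathbb P}(1).$$
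*Also, $\mathbb E_{Y\sim P_\circ}\langle\kappa_Y,A\kappa_Y\rangle\to\nu g+a^2\beta_\pm$.*

We first estimate single entries. Write $V=\sqrt n\,w(V)+V^\circ$, where the first term holds the large coordinates. Call $V$ *regular* if it has at most $M$ large coordinates and $|\|V^\circ\|^2-n|\le n^{1-\delta/2}$. Call two regular vectors a *regular pair* if $|V^{\circ T}V'^\circ|\le n^{1-\delta/2}$. By Bernstein's inequality, each of these two inequalities fails for independent rows with probability at most $Ce^{-n^c}$. So whp every two distinct rows form a regular pair.

Put $\eta=e^{-\sqrt{\log n}}$. Let $\tilde k$ be $k$ convolved with a smooth even mollifier supported in $[-\eta,\eta]$, and define $\tilde\kappa$ accordingly. If $\chi_0\ge\mathbf 1_{[-1,1]}$ is smooth with compact support, then
$$|k-\tilde k|(s)\le\tilde\varrho(s):=\int\chi_0\Big(\frac{s-\tau}\eta\Big)\varrho(d\tau),\qquad\int\tilde\varrho\le C\eta .$$
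All derivatives of $\tilde k$ and $\tilde\varrho$ of fixed order are bounded by $n^{o(1)}$.

**Lemma 4.2.** *If $V$ is regular, then $\|\kappa_V-\tilde\kappa_V\|_{L^2(P)}\le\varepsilon_n$. Let $V,V'$ be a regular pair, and let $W$ have rows $w(V),w(V')$. Then the Gram matrices in $L^2(P)$ of $(\kappa_V,\kappa_{V'})$ and $(\Pi\kappa_V,\Pi\kappa_{V'})$ are within $\varepsilon_n$ of $\Gamma_W$ and $\hat\Gamma_W$. The same holds for a single regular vector.*

*Proof.* Let $J$ be the set of coordinates at which $V$ or $V'$ is large. Let $q,q'$ be $V^\circ/\sqrt n$ and $V'^\circ/\sqrt n$ with the coordinates in $J$ set to zero. For $Y\sim P$,
$$V^TY/\sqrt n=w(V)^TY+q^TY+e,$$
where $e$ depends only on $Y_J$ and $\|e\|_{L^2}\le Cn^{-\delta}$.

The pair $(q^TY,q'^TY)$ is independent of $Y_J$ and has covariance $I+O(n^{-c})$. Let $F$ have its first three derivatives bounded by $n^{o(1)}$. Lindeberg's replacement argument has error $n^{o(1)}\sum_j(|q_j|+|q_j'|)^{2+\sigma}$, so
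$$|\mathbb EF(q^TY,q'^TY)-\mathbb EF(\xi_1,\xi_2)|\le Cn^{-c}.\tag{9}$$
Applying (9) to translates of $\tilde\varrho$, conditionally on $Y_J$, proves the first claim.

Replacing $k$ by $\tilde k$ changes each $Z_i$ by at most $C\sqrt\eta$ in $L^2$. We may therefore work with $\tilde k$ throughout and drop $e$. The claim about $\Gamma_W$ then follows from (9).

For $\hat\Gamma_W$, put $S=w(V)^TY+q^TY$. We need the coefficients $\mathbb E[y_j\tilde k(S)]$. For $j\in J$ they equal $\mathbb E[y_jZ_1]+O(n^{-c})$ by (9). For $j\notin J$, expand to first order in $q_jy_j$, with remainder $n^{o(1)}|q_jy_j|^{1+\sigma}$. Together with (9) and Gaussian integration by parts, this gives
$$\mathbb E[y_j\tilde k(S)]=q_j\big(\mathbb E\tilde k'(S)+O(n^{-c})\big)=q_j\big(\mathbb E[\xi_1Z_1]+O(n^{-c})\big).$$
The same holds for $V'$. Since $q,q'$ are orthonormal up to $O(n^{-c})$, summing products of coefficients proves the claim. ∎

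To pass from entries to norms we use Rudelson's inequality [15]. For independent vectors $f_1,\dots,f_N$ in a Hilbert space, with $N\le Cn$,
$$\mathbb E\Big\|\sum f_i\otimes f_i\Big\|\le2\Big\|\sum\mathbb Ef_i\otimes f_i\Big\|+C\log n\;\mathbb E\max_i\|f_i\|^2.\tag{10}$$
This form follows by symmetrization and Rudelson's lemma in the span of the vectors. The combination with decoupling below is close to the method of [10].

**Lemma 4.3.** *Let $\Psi$ be a symmetric kernel and $\epsilon\le1$. Suppose that $n\|\Psi\|_{\rm op}\le\epsilon^2$ and $n\sup_V\|\Psi(V,\cdot)\|^2_{L^2(P)}\le\epsilon^2$. Put $\Psi'=\Psi\mathbf 1\{|\Psi|\le\epsilon\}$. Then the matrix $B$ with zero diagonal and entries $\Psi'(X_i,X_{i'})$ satisfies $\mathbb E\|B\|\le C\epsilon\log n$.*

*Proof.* The Schur test gives $\|\Psi-\Psi'\|_{\rm op}\le\epsilon/n$, so $\|\Psi'\|_{\rm op}\le2\epsilon/n$. The matrix $B$ is four times the average of its blocks $B_{I\times I^c}$ over all subsets $I$. It suffices to bound one block.

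Condition on the $X_{i'}$ with $i'\in I^c$, and apply (10) to the rows of the block. This gives
$$\mathbb E\|B_{I\times I^c}\|^2\le2p\,\mathbb E\Big\|\sum_{i'\in I^c}\Psi'(X_{i'},\cdot)^{\otimes2}\Big\|+C\log n\;\mathbb E\max_{i\in I}\sum_{i'\in I^c}\Psi'(X_i,X_{i'})^2 .$$
The first term is at most $C\epsilon^2\log n$, by (10) again. The second is at most $C\epsilon^2\log^2n$, by Bernstein's inequality. ∎

*Proof of Proposition 4.1.* The kernel $n^{-1/2}\kappa$, restricted to $\mathcal H\times\mathcal H$, satisfies the hypotheses of Lemma 4.3 with $\epsilon=n^{-c}$. This follows from (4) and Proposition 3.1. No entry is truncated, so $K_H=o_{\mathbb P}(1)$.

Write $\mathbf 1_\circ=\mathbf 1_{\mathcal H^c}$. For $B\in\{I,\Pi\}$ consider
$$\Psi(V,V')=\mathbf 1_{\mathcal H}(V)\mathbf 1_{\mathcal H}(V')\,\langle\mathbf 1_\circ\kappa_V,B\mathbf 1_\circ\kappa_{V'}\rangle_{L^2(P)} .$$
Its operator is $n^{-1}\mathbf 1_{\mathcal H}T\mathbf 1_\circ B\mathbf 1_\circ T\mathbf 1_{\mathcal H}$. For heavy $V$ we have $\Psi(V,\cdot)=n^{-1/2}\mathbf 1_{\mathcal H}T\mathbf 1_\circ B\mathbf 1_\circ\kappa_V$. So Lemma 4.3 applies with any $\epsilon\in[n^{-c},1]$.

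By Lemma 4.2 and (4), whp all entries $\Psi(X_i,X_{i'})$ with $i,i'\in H$ are within $\varepsilon_n$ of those of $\Gamma_{W_n}$ (for $B=I$) or $\hat\Gamma_{W_n}$ (for $B=\Pi$). The latter entries vanish between different components. Take $\epsilon=\max(\varepsilon_n,n^{-c})$. The error matrix is then the matrix of Lemma 4.3 plus a block diagonal matrix, with blocks of size at most $M$ and entries at most $2\epsilon$. Its norm is $o_{\mathbb P}(1)$.

Finally, identify $L^2(P_\circ)$ with the functions vanishing on $\mathcal H$. This changes inner products by a factor $1+o(1)$, and
$$T_\circ=P(\mathcal H^c)^{-1}\mathbf 1_\circ T\mathbf 1_\circ=a\Pi+o(1).$$
Thus $A=g+\beta_\pm\Pi+o(1)$. Since $\|\Gamma_{W_n}\|\le M$ whp, the matrix claims follow. The last claim follows from Lemma 4.2 with $W=0$. ∎

## 5. Restoring the light rows

In this section $H$ is a deterministic family of at most $n^{1-c}$ vectors, whose functions $\kappa_V$ have a Gram matrix of bounded norm. Inner products of functions are in $L^2(P_\circ)$. Let $Y,Y',Y_1,\dots,Y_N$ be independent with law $P_\circ$, where $N/n\to\gamma$. Everything below also applies with $-\kappa$ in place of $\kappa$.

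Let $\mathcal S_t$ be the family consisting of $H$ and $Y_1,\dots,Y_t$. Let $K_t$ be its kernel matrix, and let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_t$. Fix $g<1/a$ and $z>0$. For $0\le u\le g$ define
$$A(u)=u(1-uT_\circ)^{-1},\qquad\Phi_t\phi=(\langle\kappa_V,\phi\rangle)_{V\in\mathcal S_t},\qquad M_t(u)=z-K_t-\Phi_tA(u)\Phi_t^* .$$
Put $d(u)=\lim_n\mathbb E\langle\kappa_Y,A(u)\kappa_Y\rangle$, which exists by Proposition 4.1.

**Proposition 5.1.** *Suppose that $z>\gamma/g+d(g)$ and that $M_0(g)\succeq cI$ for large $n$.*

1. *Whp, $z-K_N$ is positive definite.*
2. *Suppose also that $H$ is empty, and that $0<g'<g$ satisfies $z<\gamma/g'+d(g')$. Let $\psi=\psi_n$ be deterministic and uniformly bounded, and put $\vec\psi=(\psi(Y_i)/\sqrt n)_{i\le N}$. Then*
$$\vec\psi^{\,T}(z-K_N)^{-1}\vec\psi\ge\langle\psi,A(g')\psi\rangle-o_{\mathbb P}(1).$$

Call $(t,u)$ *admissible* if $M_t(u)\succ0$. This property is preserved when $u$ decreases. For admissible $(t,u)$, let $R_t(u)=M_t(u)^{-1}$. On $\mathbb R^{\mathcal S_t}\oplus L^2(P_\circ)$ define
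$$\mathcal R_t(u)=\begin{pmatrix}z-K_t&-\Phi_t\\-\Phi_t^*&u^{-1}-T_\circ\end{pmatrix}^{-1}=\begin{pmatrix}0&0\\0&A\end{pmatrix}+\begin{pmatrix}I\\A\Phi_t^*\end{pmatrix}R_t\begin{pmatrix}I&\Phi_tA\end{pmatrix}.\tag{11}$$
The right side also makes sense at $u=0$. For a bounded function $\psi$, set
$$\iota_t\psi=(\psi(V)/\sqrt n)_{V\in\mathcal S_t}\oplus\psi,\qquad b_t(Y)=\iota_t\kappa_Y .$$
Note that $\|b_t(Y)\|\le C$. The two scalar quantities we track are
$$G_t(u)=\langle\iota_t\psi,\mathcal R_t(u)\iota_t\psi\rangle,\qquad h_t(u)=\mathbb E_Y\langle b_t(Y),\mathcal R_t(u)b_t(Y)\rangle .$$

**Lemma 5.2.** *Let $(t,u)$ be admissible. For $f=e\oplus\psi$ put $\Delta_f(Y)=\psi(Y)/\sqrt n+\langle b_t(Y),\mathcal R_t(u)f\rangle$.*

(a) *We have $\partial_u\langle f,\mathcal R_t(u)f\rangle=n\,\mathbb E_Y\Delta_f(Y)^2$.*

(b) *Suppose that $\|R_t(u)\|$ and $\|\Phi_t\|$ are at most $\log^Cn$. If $u$ decreases by $O(1/n)$, the derivative in (a) changes by a factor $1+o(1)$, uniformly in $f$.*

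(c) *Put $b=b_t(Y_{t+1})$ and $s=z-\langle b,\mathcal R_t(u)b\rangle$. Then $(t+1,u)$ is admissible if and only if $s>0$. In that case, with $\mathbf e$ the new coordinate vector and $\mathcal R_t$ extended by zero,*
$$\mathcal R_{t+1}(u)=\mathcal R_t(u)+s^{-1}(\mathcal R_t(u)b+\mathbf e)^{\otimes2},\qquad G_{t+1}(u)=G_t(u)+s^{-1}\Delta_{\iota_t\psi}(Y_{t+1})^2 .$$

*Proof.* By continuity we may assume $u>0$ in the identities. Let $\mathcal J\phi=0\oplus\phi$ and $\mathcal B\phi=\Phi_t\phi\oplus T_\circ\phi$. Then
$$(\mathcal B^*f)(Y)=\sqrt n\,\langle b_t(Y),f\rangle.\tag{12}$$
The block operator in (11) maps $\mathcal J\phi$ to $u^{-1}\mathcal J\phi-\mathcal B\phi$. Hence $u^{-1}\mathcal R\mathcal J=\mathcal J+\mathcal R\mathcal B$, and so
$$\sqrt n\,\Delta_f=\psi+\mathcal B^*\mathcal Rf=u^{-1}\mathcal J^*\mathcal Rf.$$
Since $\partial_u\mathcal R=u^{-2}\mathcal R\mathcal J\mathcal J^*\mathcal R$, this proves (a). It also gives
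$$\partial_u\Delta_f=(T_\circ+\mathcal B^*\mathcal R\mathcal B)\Delta_f .$$
By (a), $\mathcal R$ increases with $u$. Under the hypothesis of (b), the operator in parentheses therefore has polylogarithmic norm on $(0,u]$, and Gronwall's inequality proves (b).

The block operator at time $t+1$ is the one at time $t$, bordered by the vector $-b$ and the diagonal entry $z$. So (c) is the Schur complement formula. ∎

Put $Q(Y)=\mathbb E_{Y'}\Delta_{b_t(Y')}(Y)^2$. Averaging the lemma over $\psi=\kappa_{Y'}$ gives
$$\partial_uh_t=n\,\mathbb E_YQ(Y),\qquad h_{t+1}=h_t+Q(Y_{t+1})/s,\qquad0\le Q\le\frac{\log^Cn}n.\tag{13}$$
The last bound follows from (12), under the hypothesis of (b).

The following estimate is proved in Appendix A.

**Lemma 5.3.** *There are events $\mathcal E_t$, depending only on $Y_1,\dots,Y_t$, with $\mathbb P(\bigcap_{t\le N}\mathcal E_t)\to1$ and the following property. On $\mathcal E_t$ we have $\|\Phi_t\|\le\log n$, and for every bounded self-adjoint $B$,*
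$$\mathbb P_Y\Big[\,|\langle b_t(Y),Bb_t(Y)\rangle-\mathbb E_Y\langle b_t(Y),Bb_t(Y)\rangle|>\varepsilon_n\|B\|\,\Big]\le n^{-2}.$$

*Proof of Proposition 5.1(1).* Choose constants
$$\gamma/g<s_0<s_1<s_2<z-d(g),$$
and $\theta>0$ with $(1+\theta)^2<s_1/s_0$. We first check that $h_0(g)\to d(g)$. The coordinates of $(I\ \ \Phi_0A)b_0(Y)$ are $n^{-1/2}((1+T_\circ A)\kappa_V)(Y)$ for $V\in H$. So the second term of (11) contributes at most $C|H|/n$ to $h_0(g)$.

*The process.* Start from $u_0=g$. Given an admissible $(t,u_t)$, let $v_t$ be the largest $u\in[0,u_t]$ with $\partial_u\operatorname{Tr}R_t(u)\le n\log n$. Put $v_t=0$ if there is none. Stop unless $\mathcal E_t$ holds and
$$\|R_t(u_t)\|\le\log^3n,\qquad h_t(u_t)\le z-s_2,\qquad v_t\ge g-\frac t{ns_0}-\frac1{\sqrt{\log n}}.\tag{14}$$
If we have not stopped and $t<N$, set $u_{t+1}=v_t-1/(ns_0)$. This is positive because $g>\gamma/s_0$.

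Evaluate $s$ and $Q$ at $(t,u_{t+1})$. Let $U$ be the $\mathbb R^{\mathcal S_t}$-component of $\mathcal R_t(u_{t+1})b_t(Y_{t+1})$. Lemma 5.2(a) gives $\partial_uR_t(u_{t+1})=n\,\mathbb E_tUU^T$, and then (b) gives $\mathbb E_t\|U\|^2\le2\log n$. Also $h_t(u_{t+1})\le z-s_2$ and $\|\mathcal R_t(u_{t+1})\|\le\log^Cn$. By Lemma 5.3, with conditional probability at least $1-2n^{-2}$,
$$s\ge s_1,\qquad\|U\|^2\le3\log n.\tag{15}$$
Stop if (15) fails. Otherwise $(t+1,u_{t+1})$ is admissible, and we continue.

It remains to show that whp (14) never causes a stop. Put
$$Q_t=Q(Y_{t+1}),\qquad \Xi_t=UU^T\mathbf 1\{\|U\|^2\le3\log n\}.$$
Set both to zero if the process stops before $Y_{t+1}$ is examined. Pad all matrices with zeros to size $|H|+N$.

*The second condition.* By (13), Lemma 5.2(b) and $s_0<s_1$, every completed step satisfies
$$h_{t+1}(u_{t+1})-h_t(u_t)\le(Q_t-\mathbb E_tQ_t)/s_1 .$$
These martingale differences are bounded by $n^{-1}\log^Cn$. By Doob's inequality, their partial sums are uniformly $o_{\mathbb P}(1)$. Since $h_0(g)\to d(g)<z-s_2$, whp the second condition never fails.

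*The first and third conditions.* We have $(U+\mathbf e)^{\otimes2}\preceq(1+\theta)UU^T+C\mathbf e\mathbf e^T$. By Lemma 5.2, every completed step therefore satisfies
$$R_{t+1}(u_{t+1})\preceq R_t(v_t)+\frac{1+\theta}{s_1}\big(\Xi_t-(1+\theta)\mathbb E_t\Xi_t\big)+C\mathbf e\mathbf e^T .$$
Put $\mathcal Z_t=\sum_{i<t}(\Xi_i-(1+\theta)\mathbb E_i\Xi_i)$. The new coordinate vectors are orthonormal, so summing gives
$$R_t(u_t)+\sum_{i<t}\big(R_i(u_i)-R_i(v_i)\big)\preceq CI+\frac{1+\theta}{s_1}\mathcal Z_t.\tag{16}$$
All terms on the left are positive semidefinite.

Take $\lambda=c/\log n$ with $c$ small. Then $\log\mathbb E_te^{\lambda\Xi_t}\preceq(1+\theta)\lambda\mathbb E_t\Xi_t$. By Lieb's concavity theorem, $\operatorname{Tr}e^{\lambda\mathcal Z_t}$ is a positive supermartingale [17, Section 2]. So is $e^{\lambda\operatorname{Tr}\mathcal Z_t}$, by the scalar version of the same bound. Hence whp
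$$\lambda_{\max}(\mathcal Z_t)\le\log^{5/2}n\quad\text{and}\quad\operatorname{Tr}\mathcal Z_t\le\log^{5/2}n\qquad\text{for all }t.$$
Then (16) gives the first condition. Taking traces in (16) and using the definition of $v_i$, we also get
$$n\log n\sum_{i\le t}(u_i-v_i)\le\sum_{i\le t}\operatorname{Tr}\big(R_i(u_i)-R_i(v_i)\big)\le Cn .$$
Thus $v_t\ge g-t/(ns_0)-C/\log n$, which gives the third condition.

So whp the process reaches time $N$, and $z-K_N\succeq M_N(u_N)\succ0$. ∎

*Proof of Proposition 5.1(2).* Put $u_t'=g'(1-t/N)$. For large $n$, this lies below the last bound in (14) for all $t\le N$. By the preceding proof and monotonicity, whp every $(t,u'_t)$ is admissible and $\|R_t(u_t')\|\le\log^3n$.

Choose positive constants with $z-d(g')<s_2'<s_1'<\gamma/g'$. Evaluate $s$, $Q_t$ and $\Delta_t=\Delta_{\iota_t\psi}(Y_{t+1})$ at $(t,u'_{t+1})$. Stop at time $t$ if $\mathcal E_t$ fails, if either property in the previous paragraph fails, or if $h_t(u_t')<z-s_2'$. After examining $Y_{t+1}$, stop also if $s\notin(0,s_1']$. Later values of $Q_t$ and $\Delta_t$ are set to zero.

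Before stopping, (13) gives $h_t(u_{t+1}')\ge z-s_2'-o(1)$. So $s>s_1'$ has conditional probability at most $n^{-2}$, by Lemma 5.3. The event $s\le0$ is a failure of admissibility, which whp does not occur.

The decrement of $u'_t$ is $g'/N$, and $ng'/N\to g'/\gamma<1/s_1'$. By Lemma 5.2, every completed step satisfies
$$h_{t+1}(u'_{t+1})-h_t(u'_t)\ge\frac{Q_t-\mathbb E_tQ_t}{s_1'},\qquad G_{t+1}(u'_{t+1})-G_t(u'_t)\ge\frac{\Delta_t^2-\mathbb E_t\Delta_t^2}{s_1'}.$$
Since $h_0(g')\to d(g')>z-s_2'$, the first inequality and Doob's inequality show that whp the process never stops.

By (12), $\Delta_t^2\le\log^Cn$ and $\mathbb E_t\Delta_t^2\le n^{-1}\log^Cn$. Lemma 5.3 with $B=(\mathcal R_t\iota_t\psi)^{\otimes2}$ gives $\Delta_t^2\le\varepsilon_n$ with conditional probability at least $1-n^{-2}$. Hence $\mathbb E_t\Delta_t^4=o(1/n)$ uniformly, and the second martingale is $o_{\mathbb P}(1)$. Therefore $G_N(0)\ge G_0(g')-o_{\mathbb P}(1)$, which is the claim. ∎

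## 6. Identifying the spectral norm

*Proof of Theorem 2.4.* We first show that $\|K\|\ge\|\mu\|-o_{\mathbb P}(1)$. Let $q$ be an odd polynomial close to $k$ in the Gaussian $L^2$ norm. Let $\check x$ be $x$ truncated at a large constant and rescaled to variance one. Let $\check K$ be the resulting kernel matrix.

By [5], as stated in [6, Theorem 2.5], the spectral distribution of $\check K$ converges to the analogue of $\mu$ for $q$. That law depends continuously on $(a,\nu)$. The kernel $k$ is continuous almost everywhere, so the bivariate central limit theorem and uniform integrability give
$$p^{-1}\mathbb E\|K-\check K\|_{\rm HS}^2\to\gamma\,\mathbb E(k(\xi)-q(\xi'))^2 .$$
Here $\xi,\xi'$ are standard Gaussians with correlation $(\mathbb Ex\check x)^2$. The limit can be made arbitrarily small. By the Hoffman–Wielandt inequality, the spectral distribution of $K$ tends to $\mu$ in probability, which gives the bound.

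Now condition on $H$ and on the heavy rows. The other rows are then i.i.d. with law $P_\circ$. We may assume that (8) holds, and that the errors in Proposition 4.1 are bounded by a deterministic sequence tending to zero. Proposition 5.1 holds along every deterministic sequence of configurations satisfying its hypotheses, so it holds uniformly over them.

*Upper bound.* Fix $\|\mu\|<z_1<z$, and let $g<g_*$ solve $\zeta(g)=z_1$. Suppose that $\rho(W_n)\le z_1$. Then $\|\Sigma_{W_n}(g)\|\le z_1$ by (1). Since $\beta_\pm\le\beta(g)$, Proposition 4.1 gives, for both $\kappa$ and $-\kappa$,
$$M_0(g)\succeq(z-z_1-o(1))I,\qquad\gamma/g+d(g)\le z_1<z.$$
Proposition 5.1(1) yields $\mathbb P[\rho(W_n)\le z_1,\ \|K\|\ge z]\to0$.

*Lower bound.* Fix $\|\mu\|<z<z_1$, and let $g'<g_*$ solve $\zeta(g')=z_1$. Suppose that $\rho(W_n)>z_1$. By (1), some unit vector $e$, supported on at most $M$ heavy rows, has $e^T\Sigma_{W_n}(g')e>z_1$.

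Put $\psi=\sum_ie_i\kappa_{X_i}$, so that $|\psi|\le\sqrt M$. Apply Proposition 5.1(2) to the light rows alone, with $g=g_*$. Together with Proposition 4.1, it gives
$$\vec\psi^{\,T}(z-K_{H^c})^{-1}\vec\psi\ge z_1-o_{\mathbb P}(1).$$
If $\|K\|<z$, positivity of the Schur complement bounds the left side by $z-e^TK_He=z+o(1)$. Hence $\mathbb P[\rho(W_n)>z_1,\ \|K\|<z]\to0$.

Whp, $\rho(W_n)$ lies in the bounded interval $[\|\mu\|,\Lambda_M(1)]$. Applying the two bounds along a finite grid completes the proof. ∎

## 7. Counting collisions of large entries

We use two properties of $\rho$. First, deleting rows of $W$ cannot increase $\rho(W)$, because it replaces $\Sigma_W$ by a principal submatrix. Second,
$$\mathbb E(k(s+\xi)-k(s'+\xi))^2\le2\varrho(\mathbb R)|s-s'| .$$
So $\rho$ is uniformly continuous on matrices of bounded size.

*Proof of Theorem 2.5.* (1) Fix $\varepsilon>0$. The expected number of trees with $m$ edges formed by entries exceeding $\varepsilon\sqrt n$ in absolute value is
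$$O\big(n^{m+1}\bar F(\varepsilon\sqrt n)^m\big)=o(1).$$
Set the entries of $W_n$ of absolute value at most $\varepsilon$ to zero. Whp, every remaining component is a tree with at most $m-1$ edges. By (8) and uniform continuity, the change in $\rho$ tends to zero with $\varepsilon$. Now apply Theorem 2.4.

(2) Fix a large $\lambda$. Call a column *crowded* if at least $m$ of its entries exceed $\lambda\sqrt n$ in absolute value. Columns are crowded independently, each with probability asymptotic to $\binom pm\bar F(\lambda\sqrt n)^m=o(1)$.

Suppose that $t_l^{2+2/m}\bar F(t_l)\ge c$ with $t_l\to\infty$. Along $n=\lfloor(t_l/\lambda)^2\rfloor$, a crowded column then exists with probability bounded away from zero. If $t^{2+2/m}\bar F(t)\to\infty$, one exists whp.

Condition on the position and entries of the first crowded column, and select $m$ rows that make it crowded. Every other column is either unconditioned or conditioned on an event of probability $1-o(1)$. So the selected rows contain another large entry with probability $O(n\pi_n)=o(1)$.

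If they contain none, their variables in Definition 2.3 are $Z_i=k(w_iy+\xi_i)$ with $|w_i|>\lambda$. As $\lambda\to\infty$, each approaches $\pm\operatorname{sgn}(y)$ in $L^2$, uniformly in the weights. The norm of their block of $\Sigma_{W_n}(g)$ therefore approaches $m(g+(\mathbb E|x|)^2\beta(g))$, uniformly for $g\le g_*$. Theorem 2.4 gives the claim.

(3) The upper bound is part (1), and the case $m=1$ follows from it. For $m\ge2$, fix a weighted tree $W$ with between $1$ and $m-1$ edges, and a small $\varepsilon>0$. Count the copies of $W$ in $X/\sqrt n$ whose weights are within $\varepsilon$ of those of $W$.

By symmetry and regular variation, each edge condition has probability $n^{-\alpha/2+o(1)}$. A subgraph with $l\ge1$ edges has at least $l+1$ vertices. Its expected count is therefore at least $n^{1-l(\alpha/2-1)+o(1)}$, which tends to infinity for $l\le m-1$. The variance of the count of $W$, divided by its squared mean, is at most a constant times the sum of the reciprocals of these expected counts. So the count divided by its mean tends to one in probability.

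Copies whose rows contain an additional large entry account for a fraction $O(n\pi_n)$ of the mean. Thus whp some copy has no such entry. The two properties of $\rho$ give $\rho(W_n)\ge\rho(W)-o_{\mathbb P}(1)$. Take the supremum over $W$ and apply Theorem 2.4. ∎

*Proof of Proposition 2.8.* Define crowded columns using only the first $\lfloor p/2\rfloor$ rows. Finite variance gives $n\bar F(\lambda\sqrt n)\to0$, so the selection in the preceding proof still applies. Whp it yields a crowded column $j$ and $m$ rows. By Markov's inequality, with conditional probability at least $1-2m/\lambda$, each selected row has squared norm at most $\lambda n$ outside column $j$.

Let $Y$ be a row from the second half, and let $X_i$ be a selected row. Then $X_i^TY/\sqrt n$ is $x_{ij}y_j/\sqrt n$ plus a centered term of variance at most $\lambda$. Outside an event of probability at most $\mathbb P(|x|<2\lambda^{-1/4})+m\lambda^{-1/2}$, all $m$ of these numbers have absolute value at least $\lambda^{3/4}$ and sign $\operatorname{sgn}(x_{ij}y_j)$.

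For large $\lambda$, whp this holds for at least $p/3$ rows $Y$. The corresponding submatrix of $K$ has a rank-one sign pattern, and its entries are at least $k(s)/\sqrt n$ in absolute value. Its norm is at least $k(s)\sqrt{mp/(3n)}$. Letting $\lambda\to\infty$ proves the claim. ∎

## Appendix A. Concentration of quadratic forms

*Proof of Lemma 5.3.* We have $\|\Phi_t\|^2\le\|\sum_{V\in\mathcal S_N}\kappa_V\otimes\kappa_V\|$ and $\mathbb E\kappa_Y\otimes\kappa_Y=T_\circ^2/n$. By (10), this upper bound has expectation at most $C\log n$. So whp $\|\Phi_t\|\le\log n$ for all $t$.

Put $L=n^{1/20}$. Let $\bar Y$ be $Y$ with its coordinates of absolute value above $L$ set to zero. Define $\bar b_t(Y)$ in the same way as $b_t(Y)$, but with the kernel $\bar\kappa(V,Y)=\tilde k(\bar V^T\bar Y/\sqrt n)$ and with the coordinates indexed by $H$ set to zero.

Under $P_\circ$ the coordinates are i.i.d., symmetric and bounded by $n^{1/2-\delta}$. By Bernstein's inequality, outside an event of probability $Ce^{-n^c}$, the vector $Y$ is regular and $\|Y-\bar Y\|^2\le n^{1-c}$. For such $Y$ and $V\sim P_\circ$,
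$$\mathbb E_V(V^TY-\bar V^T\bar Y)^2\le C\|Y-\bar Y\|^2+CL^{-\sigma}\|Y\|^2\le Cn^{1-c}.$$
With Lemma 4.2, this gives $\mathbb E_V(\kappa-\bar\kappa)^2(V,Y)\le\varepsilon_n$.

Apply Hoeffding's inequality in $Y_1,\dots,Y_t$, and use $|H|\le n^{1-c}$. We obtain $\|b_t(Y)-\bar b_t(Y)\|\le\varepsilon_n$ outside an event of joint probability $Ce^{-n^c}$.

Let $\mathcal E_t$ require three things:

- $\|\Phi_t\|\le\log n$;
- this exceptional event has conditional probability at most $n^{-3}$ given $Y_1,\dots,Y_t$;
- the matrix with rows $\bar Y_1,\dots,\bar Y_t$ has norm at most $CL\sqrt n$.

The second requirement fails with probability at most $Cn^3e^{-n^c}$, by Markov's inequality. The third fails with exponentially small probability, by the standard norm bound for independent centered bounded entries [18, Theorem 4.4.5]. So whp all the $\mathcal E_t$ hold.

Let $\|B\|\le1$. Regard $F=\langle\bar b_t,B\bar b_t\rangle$ as a smooth function of $y=\bar Y\in[-L,L]^n$. On $\mathcal E_t$, the derivative of $\bar b_t$ in any unit direction has squared norm at most $n^{o(1)}L^2/n$. Also $\|\partial_j^2\bar b_t\|\le n^{o(1)}L^2/n$. Hence $\|\nabla F\|^2$ and $|\partial_j^2F|$ are both at most $n^{o(1)}L^2/n$.

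Let $y^{(j)}$ range over the points of the cube that differ from $y$ only in coordinate $j$. Taylor's formula gives
$$\sum_j\sup_{y^{(j)}}\big(F(y)-F(y^{(j)})\big)^2\le n^{o(1)}L^8/n\le n^{-1/2}.$$
A function of independent variables for which this sum is always at most $v$ satisfies $\mathbb P(|F-\mathbb EF|>\tau)\le2e^{-\tau^2/(2v)}$ [2, Theorem 6.7]. Take $\tau=n^{-1/8}$. Since $b_t$ and $\bar b_t$ are bounded, the approximation above transfers this estimate to $\langle b_t,Bb_t\rangle$. ∎
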